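\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\GF}{\mathbb{GF}}

\begin{document}

\title{Cutting Links in Topological Interference Management: A Short Proof of the Sum-Capacity of a Seven-State Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A three user wired interference network which alternates among seven given connectivity states is studied, where the transmitters know only the topology. Its sum-capacity for arbitrary state probabilities was found by Gherekhloo, Chaaban, and Sezgin. The converse consists of seven upper bounds, of which their paper derives one. We give a short and complete proof of the result. The transmission scheme is theirs. For the converse, we show that an interference link can be cut in a way that removes two desired links at the cost of one. Each upper bound is then obtained by listing a few links and counting.
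\end{abstract}

\section{Introduction}
The transmitters of an interference network often know which links are present without knowing the channel coefficients. Communication under this assumption was studied in~\cite{Jafar} under the name topological interference management (TIM).

In~\cite{SGJ}, the topology was allowed to change over time. The sum-capacity of the two user channel was determined, and coding across the states was shown to be beneficial. In~\cite{Wyner}, the three user channel with at most one interferer per receiver was solved for equiprobable states. Unequal probabilities were taken up by Gherekhloo, Chaaban, and Sezgin in~\cite{GCS}, for a network with seven states. Its sum-capacity is a minimum of seven terms, so seven upper bounds are needed. One of them is derived in~\cite{GCS} by duplicating the receivers, choosing side information separately for the six copies, and combining eleven entropy relations. The other six are stated without proof for lack of space. We are not aware of another proof of the result.

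In this work, all seven bounds are obtained from one short lemma. It bounds the information that is lost in two operations:
\begin{itemize}
\item Revealing: some transmitted symbols are given to all receivers.
\item Discarding: a receiver drops its symbols in the states where a given transmitter still interferes with it.
\end{itemize}
When the operations are applied to the two ends of an interference link, their entropy terms cancel at once. We call this \emph{cutting} the link. Cuts can be repeated, so the long entropy calculation is replaced by counting how often each state is cut. The two bounds with a factor $1/2$ need, in addition, one application of the submodularity of entropy.

The cancellation behind a single cut is classical. It appears for deterministic interference channels in~\cite{EC} and for alternating connectivity in~\cite[Sec.~IV-A]{SGJ}. Transmitted symbols serve as side information in~\cite{GCS}, and bounds that are checked by deleting edges are familiar from network coding~\cite{KS,Kamath}. What is added here is a form of the cancellation which can be iterated, and the sequences of cuts which settle the network. The achievability scheme is that of~\cite{GCS}, and is included to make the proof self-contained.

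\section{System Model}
Transmitter (Tx) $i\in\{1,2,3\}$ has a message $W_i$ of rate $R_i$ for receiver (Rx) $i$. The messages are independent and uniform. Over $n$ channel uses, Tx\,$i$ sends $\X_i=(X_i(1),\ldots,X_i(n))$, and Rx\,$j$ observes the sequence $\Y_j$ with entries
\begin{align}
Y_j(k)=\sum_{i=1}^3 h_{ji}(k)X_i(k). \label{eq:model}
\end{align}
All quantities in~\eqref{eq:model} lie in a finite field $\GF$. The desired links are always present, i.e., $h_{jj}(k)\neq0$. For $i\ne j$, the interference link $i\to j$ is present if $h_{ji}(k)\neq0$. In each channel use, the network is in one of the seven states of Table~\ref{tab:states}.

\begin{table}[h]
\centering
\caption{The seven connectivity states of~\cite{GCS}.}
\label{tab:states}
\begin{tabular}{cl}
\toprule
State & Interference links\\
\midrule
$A$ & $1\to3$\\
$B$ & $3\to1$\\
$C$ & $2\to3$\\
$D$ & $1\to2,\quad 2\to1,\quad 1\to3$\\
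$E$ & $2\to3,\quad 3\to2,\quad 2\to1$\\
$F$ & $1\to3,\quad 3\to1,\quad 3\to2$\\
$G$ & $1\to3,\quad 3\to1,\quad 1\to2$\\
\bottomrule
\end{tabular}
\end{table}

The coefficients are independent of the messages. All nodes know the states, and each Rx also knows the coefficients of its incoming links. State $s$ has probability $\lambda_s$, in the sense that its number of occurrences $n_s$ satisfies $n_s/n\to\lambda_s$ in probability. This covers both a fixed schedule and i.i.d.\ states. The sum-capacity is the supremum of the values $R_\Sigma=R_1+R_2+R_3$ which are achievable with vanishing error probability.

For a set $S$ of states, $\X_{i,S}$ and $\Y_{j,S}$ are the parts of $\X_i$ and $\Y_j$ which belong to these states, and $n_S=\sum_{s\in S}n_s$. Sets are written as strings, for example $DE=\{D,E\}$. In the proofs, logarithms are taken to the base $|\GF|$, so a symbol has entropy at most $1$.

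\section{Link cutting strategy in TIM}
\label{sec:cut}
The idea can be seen in a single state with one interference link $i\to j$. User $i$ conveys at most the entropy of its input, and the same entropy is lost at Rx\,$j$. Hence the two users together convey at most one symbol per channel use. We now put this argument into a form which applies to one link after another.

In this section, the coefficients are fixed and $\X_1,\X_2,\X_3$ are arbitrary independent sequences. Step by step, we \emph{reveal} input blocks $\X_{i,s}$ and \emph{discard} output blocks $\Y_{j,s}$. At any stage, let $P$ be the collection of revealed blocks, let $\Z_j$ be what remains of $\Y_j$, and put
\begin{align}
\Phi=\sum_{j=1}^3 I(\X_j;\Z_j|P).\notag
\end{align}
The initial value is $\Phi_0=\sum_j I(\X_j;\Y_j)$. The \emph{cost} of a step is the value of $\Phi$ before it minus the value after it. A desired or interference link of state $s$ is \emph{live} if its input block has not been revealed and its output block has not been discarded.

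\begin{lemma}\label{lem}
At every stage, the following statements hold.
\begin{itemize}
\item[(a)] For any set $S$, revealing $\X_{i,S}$ costs at most $H(\X_{i,S}|P)$, and thus at most $n_S$.
\item[(b)] If $i\neq j$ and $S$ is the set of all states in which $i\to j$ is live, then discarding $\Y_{j,S}$ costs at most $n_S-H(\X_{i,S}|P)$.
\item[(c)] If no desired link is live, then $\Phi=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Each block in $P$ belongs to a single transmitter. Therefore, $\X_1,\X_2,\X_3$ are independent given $P$.

(a) By the chain rule,
\begin{align}
I(\X_j;\Z_j|P)\le I(\X_j;\X_{i,S}|P)+I(\X_j;\Z_j|P,\X_{i,S}).\notag
\end{align}
The first term on the right is $H(\X_{i,S}|P)$ for $j=i$ and zero otherwise. Summing over $j$ gives the claim.

(b) Let $\Z_j'$ be what Rx\,$j$ keeps, and let $\ell$ be the third user. The cost is
\begin{align}
I(\X_j;\Y_{j,S}|\Z_j',P)\le n_S-H(\Y_{j,S}|\Z_j',P,\X_j,\X_\ell).\notag
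\end{align}
By the choice of $S$, every symbol of Tx\,$i$ which enters $\Z_j'$ is in $P$. So $\Z_j'$ is a function of $(P,\X_j,\X_\ell)$. Given $\X_j$ and $\X_\ell$, the sequences $\Y_{j,S}$ and $\X_{i,S}$ determine each other. Thus the last entropy equals $H(\X_{i,S}|P,\X_j,\X_\ell)=H(\X_{i,S}|P)$.

(c) Each $\Z_j$ is a function of $P$ and the inputs of the other two users. Hence it is independent of $\X_j$ given $P$.
\end{proof}

To \emph{cut} the link $i\to j$, take $S$ as in (b), discard $\Y_{j,S}$, and then reveal $\X_{i,S}$. The entropies in (a) and (b) cancel, so the cut costs at most $n_S$. Afterwards, neither user $i$ nor user $j$ has a live desired link in any state of $S$. We say that the cut \emph{acts on} these states.

Suppose that we make several cuts, and then reveal the input block of each desired link which is still live. By (c), the total cost is $\Phi_0$. Therefore,
\begin{align}
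\Phi_0\le\sum_s c_s n_s, \label{eq:count}
\end{align}
where $c_s$ is the number of cuts acting on $s$ plus the number of users involved in none of those cuts. Two different links involve all three users unless they are \emph{opposite}, i.e., of the form $i\to j$ and $j\to i$. Hence, for a state on which at most two cuts act,
\begin{align}
c_s=\begin{cases}
3 & \text{for no cut, or two opposite cuts},\\
2 & \text{otherwise}.
\end{cases}\label{eq:rule}
\end{align}

\section{Main Result}
We can now prove the result of~\cite[Theorem~1]{GCS}.

\begin{theorem}\label{thm}
For arbitrary state probabilities, the three user wired interference channel with the states of Table~\ref{tab:states} has sum-capacity $(2+\lambda)\log|\GF|$, where
$$\lambda=\min\left\{\frac{\lambda_A}{2},\frac{\lambda_B}{2},\lambda_C,\lambda_D,\lambda_E,\lambda_F,\lambda_G\right\}.$$
\end{theorem}

\begin{proof}
We first recall the scheme of~\cite{GCS}, and then derive the matching bound by cutting links.

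\subsection*{Achievability:}
Nine channel uses are combined into a group as follows, where each $*$ is a new information symbol which is sent only once.
\begin{center}
\begin{tabular}{c|ccccc|cccc}
 & $A$ & $A$ & $B$ & $B$ & $C$ & $D$ & $E$ & $F$ & $G$\\
\hline
Tx\,1 & $a$ & $a'$ & $*$ & $*$ & $*$ & $a'$ & $*$ & $a$ & $a'$\\
Tx\,2 & $*$ & $*$ & $*$ & $*$ & $c$ & $c$ & $c$ & $*$ & $*$\\
Tx\,3 & $*$ & $*$ & $b$ & $b'$ & $*$ & $*$ & $b$ & $b$ & $b'$
\end{tabular}
\end{center}
Each Rx obtains its own repeated symbols without interference, and subtracts them to find the symbols which disturb it:
\begin{itemize}
\item Rx\,1 gets $a,a'$ from $A$, and then $c,b,b'$ from $D,F,G$.
\item Rx\,2 gets $c$ from $C$, and then $a',b$ from $D,E$.
\item Rx\,3 gets $b,b'$ from $B$, and then $c,a,a'$ from $E,F,G$.
\end{itemize}
All interference can now be removed, so the group delivers $19=2\cdot9+1$ symbols. A channel use outside the groups delivers $2$ symbols if we silence Tx\,1 in $A,D,G$, Tx\,2 in $C,E$, and Tx\,3 in $B,F$.

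Fix $0<\epsilon<1$ and use only the first $\lfloor(1-\epsilon)n\lambda_s\rfloor$ occurrences of each state $s$, with their roles assigned in advance. These occurrences exist with probability tending to one, and they contain $(1-\epsilon)n\lambda-O(1)$ disjoint groups. The sum-rate tends to $(1-\epsilon)(2+\lambda)$, and $\epsilon$ is arbitrary.

\begin{table*}[t]
\centering
\caption{Seven sequences of cuts, each read from left to right. An entry is the set of states on which the cut acts, and a dash means that the link is not cut. Here $\eta=H(\X_{2,E})$.}
\label{tab:cuts}
\begin{tabular}{c|cccccc|l|l}
\toprule
Link & $1\to2$ & $2\to1$ & $3\to2$ & $2\to3$ & $1\to3$ & $3\to1$ & State with $c_s=3$ & Bound on $\Phi_0$\\
Present in & $DG$ & $DE$ & $EF$ & $CE$ & $ADFG$ & $BFG$ & & \\
\midrule
Row 1 & $DG$ & -- & $EF$ & -- & $AF$ & $BG$ & $C$ (no cut) & $2n+n_C$\\
Row 2 & $DG$ & $DE$ & $EF$ & $C$ & $AF$ & $BG$ & $D$ (opposite cuts) & $2n+n_D$\\
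Row 3 & $DG$ & -- & -- & $CE$ & $AF$ & $BFG$ & $F$ (opposite cuts) & $2n+n_F$\\
Row 4 & -- & $DE$ & $EF$ & $C$ & $ADFG$ & $BG$ & $G$ (opposite cuts) & $2n+n_G$\\
\midrule
Row 5 & $DG$ & -- & $EF$ & $C$ & $AF$ & $BG$ & none & $2n+\eta$\\
\midrule
Row 6 & -- & $DE$ & -- & $CE$ & -- & $BFG$ & $A$ (no cut) & $2n+n_A-\eta$\\
Row 7 & -- & $DE$ & -- & $CE$ & $ADFG$ & -- & $B$ (no cut) & $2n+n_B-\eta$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection*{Upper bound:}
Take any code and fix a realization of all channel coefficients $\boldsymbol h$. The three inputs are then independent, so Section~\ref{sec:cut} applies. Put $\eta=H(\X_{2,E})$.

Each row of Table~\ref{tab:cuts} is a sequence of cuts which starts from the original network. No Rx has two interferers in the same state, so the discarding in one cut does not affect any other interference link. Thus the cut of $i\to j$ acts on the states where this link is present, except those where the input of Tx\,$i$ has already been revealed. This determines the entries. No state occurs more than twice in a row, so $c_s$ is given by~\eqref{eq:rule}.

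In rows 1--4, a direct use of~\eqref{eq:count} gives
\begin{align}
\Phi_0\le 2n+\min\{n_C,n_D,n_F,n_G\}. \label{eq:CDFG}
\end{align}

In row 5, we reveal $\X_{2,E}$ before making the cuts. This costs at most $\eta$, and leaves $2\to3$ live only in $C$. All $c_s$ equal $2$, so
\begin{align}
\Phi_0\le 2n+\eta\le 2n+n_E. \label{eq:E}
\end{align}

In rows 6 and 7, we cut the two links of Tx\,2 simultaneously. That is, we discard $\Y_{1,DE}$ and $\Y_{3,CE}$, and only then reveal $\X_{2,CDE}$. By Lemma~\ref{lem} and the submodularity of entropy, this costs at most
\begin{align}
&n_{DE}-H(\X_{2,DE})+n_{CE}-H(\X_{2,CE})+H(\X_{2,CDE})\notag\\
&\qquad\le n_{DE}+n_{CE}-\eta,\notag
\end{align}
which is $\eta$ less than the amount charged for these two cuts in~\eqref{eq:count}. Therefore,
\begin{align}
\Phi_0\le 2n+\min\{n_A,n_B\}-\eta.\notag
\end{align}
Averaging this with the first inequality in~\eqref{eq:E} yields
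\begin{align}
\Phi_0\le 2n+\tfrac12\min\{n_A,n_B\}. \label{eq:AB}
\end{align}

Finally, Fano's inequality and data processing~\cite{CT} give
\begin{align}
nR_\Sigma\le\sum_{j=1}^3 I(W_j;\Y_j|\boldsymbol h)+o(n)\le\mathbb{E}[\Phi_0]+o(n),\notag
\end{align}
where the expectation is over $\boldsymbol h$. Since $\mathbb{E}[n_s]/n\to\lambda_s$, the seven bounds in \eqref{eq:CDFG}--\eqref{eq:AB} imply $R_\Sigma\le2+\lambda$.
\end{proof}

\section{Conclusion}
We gave a complete proof of the sum-capacity formula of~\cite{GCS} for the three user wired network with seven connectivity states. The converse rests on one lemma, which shows that cutting an interference link removes two desired links at the cost of one. Since it is carried out for each channel realization separately, it remains valid if the transmitters know all coefficients in advance. Whether cuts give tight bounds for other families of states is not settled here.

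\end{document}
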